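# On the Lifetime of Lazy Training in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model whose output is multiplied by a large factor $\alpha$ trains like its linearization. When it is under-parameterized, it is expected to stop at a local minimum next to its initialization. We ask how long this behavior really lasts for a two-layer ReLU network with symmetrized initialization, trained by gradient flow on $n$ noisy samples of a teacher. The answer depends on $n$ even when $n$ is far larger than the number of parameters. Lazy training lasts forever if $n\ll\alpha$. It generically lasts for a time of order $\alpha^3$ if $\alpha\ll n<c_*\alpha\log\alpha$, and of order $\alpha^2$ if $n>c_*\alpha\log\alpha$. The constant $c_*$ is sharp and is the inverse of an explicit large deviation rate. Above the threshold, the network outperforms every function of the linearized model. Below it, the neurons are pinned by rare fluctuations of the sample.

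## 1 Introduction

Chizat, Oyallon and Bach [1] showed that a rescaled model $\alpha h$ with zero initial output follows its linearization when $\alpha$ is large. They called this *lazy training*, and it accounts for the kernel behavior of wide networks [2, 3]. For under-parameterized models, they proved that the flow converges to a nearby local minimum if the rank of $Dh$ is locally constant [1, Thm. 2.5]. They illustrated this with a teacher-student experiment on the population risk, in which the initial output is cancelled by giving each ReLU neuron a twin of opposite sign.

This *symmetrized initialization* has a curious status. On a fixed sample, the rank is locally constant and the theorem applies as $\alpha\to\infty$. On the population, the rank doubles when the twins are separated, and the theorem does not apply. So the limits $n\to\infty$ and $\alpha\to\infty$ may not commute. This paper asks how many samples it takes to make a lazy network move, and when it starts moving.

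### 1.1 Presentation of the problem

With $\sigma(z)=\max(z,0)$, we consider $m$ pairs of neurons,
$$h(w)(x)=\sum_{j=1}^m a_j^+\sigma(b_j^+\cdot x)-a_j^-\sigma(b_j^-\cdot x).$$
At the initialization $w_0$, we have $a_j^\pm=a_j\neq0$ and $b_j^\pm=b_j\ne0$. Exchanging twins if needed, we take $a_j>0$. Both layers follow the gradient flow of $F_\alpha(w)=\alpha^{-2}R_n(\alpha h(w))$, where $R_n$ is the empirical square loss. In this normalization, the linearized model converges on a time scale of order one. For small $\delta>0$, the *lifetime* of lazy training is
$$T_\delta=\inf\{t\ge0:\|w(t)-w_0\|\ge\delta\}.$$
We find three regimes, for generic initializations and noise levels.

| Number of samples | $T_\delta$ | What moves |
|---|---|---|
| $n\ll\alpha$ | $\infty$ | nothing |
| $\alpha\ll n<c_*\alpha\log\alpha$ | $\asymp\delta\alpha^3$ | the norms of the neurons |
| $n>c_*\alpha\log\alpha$ | $\asymp\delta\alpha^2$ | their directions |

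### 1.2 When does lazy training end?

This subsection is heuristic.

**A thin wedge.** Once the linearized model has been fitted, two twins differ by $O(1/\alpha)$. Their common direction is driven only by the inputs that activate exactly one of them. These inputs form a wedge of angle $O(1/\alpha)$, which contains of order $\lambda=n/\alpha$ samples. On average, they rotate the pair at speed $\alpha^{-2}$. If $\lambda\to0$, the wedge is empty.

**Rare wedges.** If $\lambda\to\infty$, a typical wedge exerts the average force. But to rotate by a fixed angle, the pair must cross of order $\alpha$ wedges, and the force vanishes in each with a probability $e^{-\lambda I}$. This suggests a threshold at $\lambda I=\log\alpha$.

**Creep.** A pinned pair still feels a radial force, which is smaller by a factor $\alpha$. Its value should be that of a wedge conditioned to exert no rotating force.

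Two difficulties separate this picture from a proof. The path depends on the entire sample, including the points that it has not met yet. Moreover, in dimension $d\ge3$ it can go around obstacles.

### 1.3 Content and contributions

- Theorems 2.4 and 2.5 establish the threshold for each pair and give the exact velocity of the parameters on both sides of it.
- Corollary 2.6 deduces the lifetime. It also shows that $c_*$ is the threshold for the validity of the linearized predictor at all horizons between $\alpha^2$ and $o(\alpha^3)$.

**Earlier work.** The best general horizon for the linearization is $t\ll\alpha$, due to Boix-Adserà and Littwin [4]. It is tight for smooth models, and they ask about ReLU networks and about what happens later. Holzmüller and Steinwart [5] prove permanent trapping of ReLU networks when no kink crosses a sample. This is the mechanism of our first and easy regime. Known late exits from the lazy regime use weight decay [6, 7] or exponential losses [8], neither of which is present here.

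The drift at time $\alpha^2$ is a form of variable projection [9], which is imposed through unequal learning rates in [10, 11]. Pinning by small-scale roughness is classical for periodic energies [12], and is related to extreme values in one-dimensional random landscapes [13]. The balance $\lambda I=\log\alpha$ is that of the Erdős–Rényi law [14]. We prove such a law along a multidimensional path chosen by the data.

## 2 Analysis of the Long-Time Dynamics

### 2.1 Theoretical setting

Fix $d\ge3$, the initialization $w_0$, a noise level $\nu>0$, and a nonzero teacher $y^\star(x)=\sum_{k=1}^{m_0}a_k^\star\sigma(b_k^\star\cdot x)$. The inputs $x_i$ are uniform on $\mathbb S^{d-1}$. The labels are $y_i=y^\star(x_i)+\nu\zeta_i$ with $\zeta_i\sim\mathcal N(0,1)$, all variables being independent. We set
$$R_n(y)=\frac1{2n}\sum_{i=1}^n(y(x_i)-y_i)^2,\qquad R(y)=\frac12\|y-y^\star\|^2_{L^2}.$$

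**Gradient flows.** With $r_i=y_i-\alpha h(w)(x_i)$, a gradient flow is an absolutely continuous solution of
$$(b_j^\pm)'=\pm\frac{a_j^\pm G_j^\pm}{\alpha},\qquad (a_j^\pm)'=\pm\frac{b_j^\pm\cdot G_j^\pm}{\alpha},\qquad G_j^\pm=\frac1n\sum_i r_i\,\pi_{ij}^\pm\,x_i,\tag{1}$$
where $\pi_{ij}^\pm\in\partial\sigma(b_j^\pm\cdot x_i)$. The right-hand side is upper semicontinuous with compact convex values, and the energy bound (5) below prevents blow-up. So solutions exist and form a compact set on each bounded interval [15].

If there are several solutions, we break ties without looking ahead. At each integer time $k$, a fixed measurable rule picks an element of the set of continuations on $[k,k+1]$, knowing only this set and the past path. The results hold for every such rule. We write $\bar h$ for the linearization of $h$ at $w_0$, and $\bar w(t)$ for its flow.

**The linearized model.** Let $e_j=b_j/|b_j|$. The linearized model consists of the functions
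$$y_v(x)=\sum_j(v_j\cdot x)\,1[e_j\cdot x>0],\qquad v\in(\mathbb R^d)^m.$$
Its best risk is $\Phi(b)=\min_vR(y_v)$, attained at $\hat v$.

**Assumption 2.1.** No $b_j$ is parallel to another one or to some $b^\star_k$, and $\nabla_{b_j}\Phi\ne0$ for all $j$.

**The rate.** Let $\ell_j=a_j|b_j|$ and let $\kappa_d$ be the density of $x\cdot e_j$ at $0$. Let $d\omega$ be the uniform probability on the unit sphere of $e_j^\perp$. A sample near this hyperplane will be described by a rescaled height $z\in\mathbb R$, a direction $\omega$ and its noise $\zeta$. Define
$$\mu_j=\frac{\kappa_d}{\ell_j}\,dz\otimes d\omega\otimes\mathcal N(0,1),\qquad \Lambda_j(\psi)=\int(e^\psi-1)\,d\mu_j .$$
The half-width of the wedge and the residual at its center are
$$\beta_j(\omega)=\tfrac12|\hat v_j\cdot\omega|,\qquad \bar r_j(\omega)=y^\star(\omega)-\sum_{l\ne j}(\hat v_l\cdot\omega)1[e_l\cdot\omega>0]-\tfrac12\hat v_j\cdot\omega .$$
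A sample exerts the force $g_j\,\omega$, where
$$g_j(z,\omega,\zeta)=\big[\operatorname{sign}(\hat v_j\cdot\omega)\,(\bar r_j(\omega)+\nu\zeta)-z\big]\,1[|z|<\beta_j(\omega)].$$
We set
$$I_j=-\min_{\theta\in e_j^\perp}\Lambda_j(g_j\,\theta\cdot\omega),\qquad W_j=\int z\,g_j\,e^{g_j\,\theta_j\cdot\omega}d\mu_j,\qquad c_*=\frac1{\max_jI_j},\tag{2}$$
where $\theta_j$ is the minimizer.

**Proposition 2.2 (Genericity).** *If $m\ge m_0$, Assumption 2.1 holds for almost every $(b_1,\dots,b_m)$. Under this assumption, $\theta_j$ exists, is unique and is nonzero, and $0<I_j<\infty$. Moreover, $W_j\neq0$ for all $\nu$ outside a discrete subset of $(0,\infty)$.*

Assumption 2.1 is in force from now on.

### 2.2 Permanent lazy training

**Proposition 2.3 (Few samples).** *Let $n\to\infty$ and $n/\alpha\to0$. With probability tending to one, no activation changes on the sample, $\sup_t\|w(t)-w_0\|=O(1/\alpha)$, and $w(t)$ converges to a local minimum of $F_\alpha$.*

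### 2.3 The sharp threshold

We now let $\alpha\to\infty$ with
$$\frac n\alpha\to\infty,\qquad \frac{n}{\alpha\log\alpha}\to c\in[0,\infty],\qquad cI_j\ne1\ \text{ for all }j .$$
The statements involve a small rescaled time $s$. An event holds *with high probability* (w.h.p.) if its probability $P$ satisfies $\lim_{s\to0}\liminf_{\alpha\to\infty}P=1$. We write $Z=o(s)$ if $|Z|\le\varepsilon s$ w.h.p. for each $\varepsilon>0$, and similarly for $o(1)$.

Let $J=\{j:cI_j>1\}$. Define two vectors $U,U'$ of the parameter space by their $(a_j^\pm,b_j^\pm)$ components:
$$U_j^\pm=1[j\in J]\,\Big(0,\,-\frac12\nabla_{b_j}\Phi\Big),\qquad U_j'^{\pm}=\frac{W_j}2\Big(\frac1{a_j},\,\frac{b_j}{|b_j|^2}\Big).$$

**Theorem 2.4 (Above the threshold).** *If $c>c_*$, then*
$$\sup_{t\le s\alpha^2}\Big\|w(t)-w_0-\frac t{\alpha^2}U\Big\|=o(s),$$
$$R\big(\alpha h(w(s\alpha^2))\big)=\Phi(b)-\frac s2\sum_{j\in J}|\nabla_{b_j}\Phi|^2+o(s).$$

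**Theorem 2.5 (Below the threshold).** *If $c<c_*$, then*
$$\sup_{t\le s\alpha^3}\Big\|w(t)-w_0-\frac t{\alpha^3}U'\Big\|=o(s),\qquad \sup_{t\le s\alpha^3}\|\alpha h(w(t))-\alpha\bar h(\bar w(t))\|_{L^2}=o(1).$$
*For each $\varepsilon>0$, w.h.p. the angle between $b_j^\pm(t)$ and $b_j$ stays below $\alpha^{-1}e^{(I_j+\varepsilon)n/\alpha}$ up to time $s\alpha^3$.*

**Corollary 2.6 (Lifetime).** *With $\delta$ in the role of $s$,*
$$T_\delta=(1+o(1))\frac{\delta\alpha^2}{\|U\|}\ \text{ if }c>c_*,\qquad T_\delta=(1+o(1))\frac{\delta\alpha^3}{\|U'\|}\ \text{ if }c<c_*\text{ and }U'\ne0.$$
*For any horizon with $\alpha^2\le t_\alpha=o(\alpha^3)$, the error $\sup_{t\le t_\alpha}\|\alpha h(w(t))-\alpha\bar h(\bar w(t))\|_{L^2}$ tends to zero in probability if and only if $c<c_*$.*

Three comments are in order.

- The transition is discontinuous. A pair either rotates at its full population velocity or does not rotate, and each pair has its own threshold.
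- The radial velocity $W_j$ is computed under a tilted law. Below the threshold, training is driven by atypical parts of the sample, although $n/(md)\to\infty$.
- Label noise is needed only to pin a pair. When $c=\infty$, Theorem 2.4 also holds for $\nu=0$, with $J=\{1,\dots,m\}$. So with enough data, the plateau of the noiseless teacher-student model of [1] is transient.

## 3 Discussion

Whether a symmetrized ReLU network stays lazy is decided by the ratio of the sample size to the scale. Learning features on the natural time scale $\alpha^2$ requires $c_*\alpha\log\alpha$ samples, however simple the teacher. Since $h$ is $2$-homogeneous, $\alpha$ can also be read as the variance of the initial weights.

The results are asymptotic, with fixed width and dimension, and they describe the beginning of the macroscopic motion. In the middle regime, $\alpha^3$ is the exact time scale of the parameters, but only a lower bound for that of the predictor. When $W_j<0$, the norms decrease and the wedge widens, which should eventually release the pair. We do not prove this. Pinning without label noise and the critical values $cI_j=1$ are also left open.

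# Supplementary material

Appendix A studies $\Phi$ and proves Proposition 2.2. Appendix B proves the results on the dynamics. Throughout, $C$ denotes a positive constant independent of $\alpha$ and $n$, whose value may change.

## A The linearized model and the rate

**The Gram matrix.** Let $\mathcal U$ be the set of $b$ satisfying the non-parallelism conditions of Assumption 2.1. It is connected because $d\ge3$. For $b\in\mathcal U$, the two linear pieces of $y_v$ at a generic point of $e_j^\perp$ differ by $v_j\cdot x$, whereas $y^\star$ is linear near that point. Hence each of $y_v=0$ and $y_v=y^\star$ forces $v=0$. So the Gram matrix $\Sigma$ of $v\mapsto y_v$ is positive definite, and $\Phi>0$ on $\mathcal U$.

For unit vectors at an angle $\varphi\in(0,\pi)$, a planar integration gives
$$\mathbb E\big[xx^\top1[e\cdot x>0,\ e'\cdot x>0]\big]=\frac1{2\pi d}\Big[(\pi-\varphi)\mathrm{Id}+\frac{ee'^\top+e'e^\top-\cos\varphi\,(ee^\top+e'e'^\top)}{\sin\varphi}\Big].$$
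For $e=e'$ the value is $\mathrm{Id}/(2d)$. So $(b,v)\mapsto R(y_v)$ and $\Phi$ are analytic for $b\in\mathcal U$.

If $m\ge m_0$, letting $m_0$ of the $b_j$ approach the teacher's vectors gives $\inf\Phi=0$. Hence $\Phi$ is not constant. By permutation symmetry, no $\nabla_{b_j}\Phi$ vanishes identically, so each vanishes only on a null set.

**The mean force.** Switching on the $j$-th term of $y_{\hat v}$ at $\omega\in e_j^\perp$ changes the pointwise loss by $-\bar r_j(\omega)\,\hat v_j\cdot\omega$. Since $\hat v$ is optimal, differentiating with respect to the half-space gives
$$\nabla_{b_j}\Phi=-\frac{\kappa_d}{|b_j|}\int\bar r_j(\omega)(\hat v_j\cdot\omega)\,\omega\,d\omega=-a_j\bar X_j,\qquad \bar X_j:=\int g_j\,\omega\,d\mu_j.\tag{3}$$
Under Assumption 2.1, $\bar X_j\ne0$, and therefore $\beta_j>0$ almost everywhere.

**The rate.** Drop the index $j$. Let $g^0$ be $g$ at $\zeta=0$, and let $k=\theta\cdot\omega$. Then
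$$\Lambda(g\,\theta\cdot\omega)=\int_{|z|<\beta}\big(e^{g^0k+\nu^2k^2/2}-1\big)d\mu\ \ge\ \theta\cdot\bar X+C^{-1}\nu^2|\theta|^2,$$
with $C$ independent of $\nu$. This function of $\theta$ is coercive and has a positive definite Hessian. Its gradient at $0$ is $\bar X\ne0$. This proves the claims on $\theta_j$ and $I_j$, and gives $|\theta_j|\le C\nu^{-2}$.

By the implicit function theorem, $W$ is analytic in $\nu>0$. As $\nu\to\infty$, with $k=\theta_j\cdot\omega$,
$$W=\int_{|z|<\beta}z\,(g^0+\nu^2k)\,e^{g^0k+\nu^2k^2/2}d\mu\ \longrightarrow\ -\int_{|z|<\beta}z^2d\mu<0 .$$
Indeed, the exponent tends to zero, and $g^0+z+\nu^2k$ is bounded and independent of $z$. So the zeros of $W$ are isolated. ∎

## B Proofs of the theoretical results

### B.1 Change of variables and proof of Proposition 2.3

Set $u_j^\pm=a_j^\pm b_j^\pm$, $u_j=(u_j^++u_j^-)/2$ and $v_j=\alpha(u_j^+-u_j^-)$. Near $w_0$,
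$$\alpha h(w)(x)=\sum_j\sigma\big(\alpha u_j\cdot x+\tfrac12v_j\cdot x\big)-\sigma\big(\alpha u_j\cdot x-\tfrac12v_j\cdot x\big).$$
This is bounded by $C|v|$. It equals $y_v(x)$ when $x$ has its initial activations. With $M_j^\pm=(a_j^\pm)^2\mathrm{Id}+b_j^\pm b_j^{\pm\top}$, equation (1) gives
$$(u_j^\pm)'=\pm\alpha^{-1}M_j^\pm G_j^\pm,\qquad v_j'=M_j^+G_j^++M_j^-G_j^-.\tag{4}$$

The quantities $(a_j^\pm)^2-|b_j^\pm|^2$ are conserved, as in [16], and they are equal for two twins. Since $(a,b)\mapsto(ab,a^2-|b|^2)$ is a local diffeomorphism, twins differ by at most $C|v|/\alpha$.

The derivative of $b_j^\pm\cdot x_i$ vanishes almost everywhere on its zero set. So the chain rule holds for any choice of $\pi_{ij}^\pm$, and $\frac d{dt}R_n=-\alpha^2\|w'\|^2$. With probability tending to one, the initial loss is below a constant $C_0^2$. Every solution then satisfies
$$\|w(t')-w(t)\|\le\frac{C_0}\alpha\sqrt{|t'-t|},\qquad \int|G_j^\pm|^2dt\le C,\tag{5}$$
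where the integral is over the times at which $w$ is near $w_0$.

**Proof of Proposition 2.3.** With probability $1-O(\sqrt{n/\alpha})$, all $|e_j\cdot x_i|$ exceed $(n\alpha)^{-1/2}$. Activations are then constant on a ball of radius $C^{-1}(n\alpha)^{-1/2}\gg1/\alpha$ around $w_0$.

On this ball, the loss is the quadratic $Q(v)=R_n(y_v)$, whose Hessian tends to $\Sigma\succ0$, and $G_j^\pm=-\nabla_{v_j}Q$. Thus $\frac d{dt}Q\le-C^{-1}(Q-\min Q)$ and $\|w'\|\le C\alpha^{-1}e^{-t/C}$. The path has length $O(1/\alpha)$, stays in the ball, and converges to a minimizer of the loss on it. ∎

### B.2 Reduction to a particle in a random medium

By a diagonal argument, it suffices to prove Theorems 2.4 and 2.5 along any sequence with $\alpha\to\infty$, $s\to0$ and $s\ge1/\log\alpha$. From now on, "w.h.p." refers to such a sequence. Put
$$\delta=(1+\|U\|+\|U'\|)s,\qquad\lambda=n/\alpha,\qquad K=1+\max_jI_j.$$
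With $P_j$ the projection on $e_j^\perp$, the *position* of pair $j$ is
$$\xi_j=\alpha\ell_j\,\frac{P_ju_j}{u_j\cdot e_j}.$$
Let $\tau$ be the first time at which $\|w-w_0\|=\delta$ or $\max_j|\xi_j|=e^{K\lambda}$. Let $t_*=\log\alpha$.

**Lemma B.1 (Fast variables).** *W.h.p. $|v|\le C_1$ on $[0,\tau]$, for a constant $C_1$. Uniformly on this interval, $\|\alpha h(w)-\alpha\bar h(\bar w)\|_{L^2}\to0$ in probability. On $[t_*,\tau]$, both $v-\hat v$ and $G_j^\pm$ are uniformly $O_P(\delta)$.*

*Proof.* Activations can change only in the band $\{\min_j|e_j\cdot x|\le C\delta\}$. The sum of $(1+|y_i|)/n$ over this band is $O_P(\delta)$. Since $n^{-1/2}=O(\delta)$,
$$G_j^\pm=-[\Sigma(v-\hat v)]_j+O_P(\delta)(1+|v|)$$
uniformly in $w$. Let $M$ be the block diagonal matrix of the initial $M_j^\pm$. By (4), $v'=-2M\Sigma(v-\hat v)+O_P(\delta)(1+|v|)$. The eigenvalues of $M\Sigma$ are positive, so $v(t)=\hat v-e^{-2M\Sigma t}\hat v+O_P(\delta)$ uniformly in $t$. The coefficients of the linearized predictor satisfy the same estimate. ∎

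We now fix a pair and drop its index from $a,b,e,\ell,u,\xi,\beta,g,\mu,\theta,I,W,\bar X$. Let $f=\bar X/|\bar X|$. Write
$$x_i\ \propto\ \omega_i+\frac{z_i}{\alpha\ell}\,e,\qquad \omega_i\perp e,\quad|\omega_i|=1 .$$
The points $(z_i,\omega_i,\zeta_i)$ have intensity $\lambda\,(1+z^2/(\alpha\ell)^2)^{-d/2}\mu$.

Let $\mathcal T$ be the space of Borel functions with $|\psi|\le C(1+|\zeta|)1[|z|\le C]$ for some $C$. For $p\in e^\perp$, define
$$\psi^p(z,\omega,\zeta)=\psi(z+p\cdot\omega,\omega,\zeta),\qquad \hat\mu_p(\psi)=\frac1\lambda\sum_i\psi^p(z_i,\omega_i,\zeta_i).$$
The measure $\mu$ is invariant under these shifts. Until time $\tau$, the position stays in $\mathcal B=\{|\xi|\le\min(C\delta\alpha,e^{K\lambda})\}$. Uniformly for $p$ within a bounded distance of $\mathcal B$, Chernoff's bound gives
$$\mathbb P\big(\hat\mu_p(\psi)\ge\Lambda(\psi)+A\big)\le e^{-\lambda(A+o(1))}.\tag{6}$$
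An *$\eta$-grid* is a lattice of $e^\perp$ that comes within $\eta\in(0,1)$ of every point. It has $O(e^{K(d-1)\lambda})$ points within a bounded distance of $\mathcal B$.

Define the rotating and radial forces
$$X=\frac{2\alpha}{a^2}\,\xi',\qquad Y=\alpha^2u\cdot(G^+-G^-),$$
and let $\phi=(g\,\omega,\ g\,z)$. With $Z=|\hat v|+3$ and a large $C$, put
$$\chi_\eta=C(1+|\zeta|)\,1[|z|\le Z]\Big(\eta+1\big[\big||z|-\beta\big|\le2\eta\big]+1\big[\min_{l\ne j}|e_l\cdot\omega|\le\eta\big]\Big).$$
This function decreases to $0$ almost everywhere as $\eta\to0$.

**Lemma B.2 (Forces).** *W.h.p. $|\xi|\le1$ on $[0,t_*]$. For each $\eta$, w.h.p., for almost all $t\in[t_*,\tau]$ and all $p$ with $|p-\xi(t)|\le\eta$,*
$$|(X,Y)(t)-\hat\mu_p(\phi)|\le\hat\mu_p(\chi_\eta)+\eta .$$

*Proof.* We have $\xi'=\alpha(P+O(\delta))u'$, $PM^+=a^2P+O(\delta)$ and $M^+-M^-=O(1/\alpha)$. So (4) gives
$$X=\frac{P+O(\delta)}\lambda\sum_ir_i(\pi_i^+-\pi_i^-)x_i+O(|G^-|),\qquad Y=\frac1\lambda\sum_ir_i(\pi_i^+-\pi_i^-)\,\alpha u\cdot x_i .$$
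Only samples with $|\alpha u\cdot x_i|\le|v_j\cdot x_i|/2$ contribute. These samples, and those with $|z_i+p\cdot\omega_i|\le Z$, satisfy
$$x_i=\omega_i+O(\delta),\qquad \alpha u\cdot x_i=(1+O(\delta))(z_i+\xi\cdot\omega_i).$$
Inside the wedge, $\pi_i^+-\pi_i^-=\operatorname{sign}(v_j\cdot x_i)$, and the pair outputs $\frac12v_j\cdot x_i+\operatorname{sign}(v_j\cdot x_i)\,\alpha u\cdot x_i$.

Let $t\ge t_*$, so that $v=\hat v+o(1)$. Suppose that the last two indicators in $\chi_\eta^p$ vanish at a sample. Then it lies in the wedge exactly when $|z_i+p\cdot\omega_i|<\beta(\omega_i)$, and each other pair $l$ is active on it exactly when $e_l\cdot\omega_i>0$. Its contribution to $\lambda(X,Y)$ is therefore $\phi^p+O(\eta(1+|\zeta_i|))$. Any other sample contributes $O(1+|\zeta_i|)$. This proves the inequality.

At all times when $|\xi|\le1$, the same formula gives $|X|\le C+\hat\mu_0(\psi)=O_P(1)$ for some $\psi\in\mathcal T$. Since $t_*/\alpha\to0$, the first claim follows. ∎

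### B.3 The path is almost straight

Given a grid, a finite set $\Psi\subset\mathcal T$ and $\varepsilon>0$, call a grid point $p$ *atypical* if $|\hat\mu_p(\psi)-\mu(\psi)|>\varepsilon$ for some $\psi\in\Psi$.

**Lemma B.3 (Atypical points are sparse).** *There are $k$ and $D$ such that, for every $L$, w.h.p. no ball of radius $L$ centered in $\mathcal B$ contains $k$ atypical points at mutual distances at least $D$.*

*Proof.* Choose $r,\iota>0$ such that $\Lambda(r\psi)\le r\mu(\psi)+r\varepsilon-2\iota$ for all $\psi\in\pm\Psi$. Choose $k>Kd/\iota$.

Consider grid points $p_1,\dots,p_k$ at mutual distances at least $D$, and $\psi_1,\dots,\psi_k\in\pm\Psi$. The supports of the $\psi_i^{p_i}$ overlap only for directions with $|(p_i-p_{i'})\cdot\omega|\le C$ for some $i\neq i'$. The measure of these directions tends to zero as $D\to\infty$. So for large $D$,
$$\Lambda\Big(r\sum_i\psi_i^{p_i}\Big)\le\sum_i\Lambda(r\psi_i)+\iota.$$
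By (6), the probability that $\hat\mu_{p_i}(\psi_i)>\mu(\psi_i)+\varepsilon$ for all $i$ is at most $e^{-\lambda(k\iota+o(1))}$. For fixed $L$, only $O(e^{K(d-1)\lambda})$ tuples have to be considered. ∎

Apply this to $\chi_\eta$ and the components of $\phi$, and use Lemma B.2 with a small $\eta$. We obtain the following property.

**(P)** For each $\varepsilon>0$ there are $k,D$ such that, for every $L$, the following holds w.h.p. In each ball of radius $L$ centered in $\mathcal B$, one has $|X(t)-\bar X|\le\varepsilon$ for almost every $t\in[t_*,\tau]$ at which $\xi(t)$ is in the ball, unless $\xi(t)$ lies in one of $k$ exceptional closed balls of radius $D$.

It is essential that $k$ and $D$ do not depend on $L$. For $\gamma\in(0,\frac12)$, define the sublinear function $\Gamma_\gamma(y)=|y-(y\cdot f)f|-\gamma\,y\cdot f$ on $e^\perp$.

**Lemma B.4 (Cone property).** *For each $\gamma$ there is $D_\gamma$ such that, w.h.p.,*
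$$\Gamma_\gamma(\xi(t')-\xi(t))\le D_\gamma\qquad\text{for all }0\le t\le t'\le\tau.\tag{7}$$

*Proof.* By Lemma B.2 we may assume $t\ge t_*$. Apply (P) with $\varepsilon$ so small that $|X-\bar X|\le\varepsilon$ implies $\Gamma_{\gamma/2}(X)\le0$.

Consider a piece of path that stays within $L$ of its starting point, and let $\Delta$ be its increment. Whenever it meets an exceptional ball, skip to its last visit to that ball. There are at most $k$ skips, each of length at most $2D$. On the remaining pieces, $\Gamma_{\gamma/2}(\xi')\le0$. Hence $\Gamma_{\gamma/2}(\Delta)\le4kD$.

If $L$ is large and $|\Delta|=L$, this forces $\Delta\cdot f\ge8kD/\gamma$, and thus $\Gamma_\gamma(\Delta)\le0$. Now cut $[t,t']$ each time the path has moved by $L$. Only the last piece can contribute positively, and it contributes at most $2L$. ∎

Define the set of *good directions*
$$\Omega_\gamma=\{\omega:|\omega\cdot f|\ge2\gamma,\ \ |\omega\cdot e_l|\ge\gamma\text{ for all }l\ne j\}.$$
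Its measure tends to one as $\gamma\to0$. Put $\tilde\omega=\operatorname{sign}(\omega\cdot f)\,\omega$. If $\Gamma_\gamma(y)\le D_\gamma$, then $y\cdot f\ge-D_\gamma/\gamma$. So for $\omega\in\Omega_\gamma$,
$$\tilde\omega\cdot y\ \ge\ (|\omega\cdot f|-\gamma)\,y\cdot f-D_\gamma\ \ge\ \gamma\,(y\cdot f)_+-2D_\gamma/\gamma.\tag{8}$$

### B.4 Independence of the samples ahead

Every sample affects the flow from time zero. Until one of its activations changes, however, it does so only through a finite-dimensional statistic. We now freeze this statistic.

The hyperplanes of the initial student and of the teacher cut the sphere into finitely many open cells. For each cell, let $S$ record the number of samples in it and their sums of $x_ix_i^\top-\mathrm{Id}/d$ and of $\zeta_ix_i$. Then $S\in\mathbb Z^{d_1}\times\mathbb R^{d_2}$ for some $d_1,d_2$, and for every $l$,
$$G_l^\pm=\frac1n\sum_i(y_i-y_v(x_i))\,1[e_l\cdot x_i>0]\,x_i+\sum_i(\text{correction of sample }i).\tag{9}$$
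The first sum is a function of $(S,w)$. The correction of a sample vanishes when all its pre-activations are nonzero and have their initial signs.

Fix a closed cap inside each cell, and let $\Pi$ be the set of samples outside the caps. Samples in the caps have no correction near $w_0$. So the path up to time $\tau$ is a function of $(S,\Pi)$.

In the *auxiliary model*, $S$ is replaced in (9) by a deterministic $S'$, and $\Pi$ by a Poisson process $\Pi'$ with the same intensity. At each integer time, we apply the tie-breaking rule to the continuations that move by at most $C_0/\alpha$, and we stop if there are none. By (5), this procedure applied to $(S,\Pi)$ gives the true path w.h.p.

**Lemma B.5 (Decoupling).** *For measurable sets $E_\alpha$, if $\sup_{S'}\mathbb P((S',\Pi')\in E_\alpha)\to0$, then $\mathbb P((S,\Pi)\in E_\alpha)\to0$.*

*Proof.* We use the classical splitting argument for local limit theorems. On a cap, the image of $(x,\zeta)\mapsto(xx^\top-\mathrm{Id}/d,\ \zeta x)$ lies in no affine hyperplane of $\{\text{traceless symmetric matrices}\}\times\mathbb R^d$. Indeed, if $x^\top Bx+\zeta\,q\cdot x$ is constant there and $B$ is traceless, then $q=0$ and $B=0$. Hence the sum of a fixed number of copies of this map is a submersion at some point. The law of this sum then dominates a positive multiple of the uniform law on a cube.

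Now let the sample size be Poisson with mean $n$. The contribution of the caps to $S$ is independent of $\Pi$. Each count in a cap has point probabilities $O(n^{-1/2})$. Outside an event of probability $O(e^{-n/C})$, each cap contributes at least $n/C$ independent terms that are uniform on a cube. So, given $\Pi$ and up to this mass, $S$ has density at most $Cn^{-(d_1+d_2)/2}$ with respect to the product of counting and Lebesgue measures.

To return to $n$ samples, condition on the total count being $n$. This has probability at least $C^{-1}n^{-1/2}$. The set of $S'$ with total count $n$ and $|S'-\mathbb ES|\le Q\sqrt n$ has measure at most $C_Qn^{(d_1+d_2-1)/2}$. Using Chebyshev's inequality outside this set,
$$\mathbb P((S,\Pi)\in E_\alpha)\le\frac C{Q^2}+C\sqrt n\,e^{-n/C}+C_Q\sup_{S'}\mathbb P((S',\Pi')\in E_\alpha).$$
Let $\alpha\to\infty$, and then $Q\to\infty$. ∎

**Checkpoints.** Fix $\gamma$, a grid and a spacing $L\ge2$. Let $t_k$ be the first integer time at which $\xi\cdot f\ge kL$, and let $p_k$ be the grid point closest to $\xi(t_k)$. Checkpoint $k$ is *reached* if $t_k\le\tau$ and both $|v|\le C_1$ and (7) hold on $[0,t_k]$. In the true model, the last two conditions hold w.h.p. up to $\tau$. The position moves by $O(1)$ per unit time, so $p_k\cdot f=kL+O(1)$.

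The zone *ahead* is
$$\mathcal A=\{(z,\omega,\zeta):\ \omega\in\Omega_\gamma,\ \ \operatorname{sign}(\omega\cdot f)\,z<-L_0\}.$$
Let $\mathcal A_p$ be the set of points with $(z+p\cdot\omega,\omega,\zeta)\in\mathcal A$ and $|z|\le\sqrt\delta\,\alpha$. The last constraint is automatic on the support of $\psi^{p_k}$, for fixed $\psi\in\mathcal T$ and large $\alpha$.

**Lemma B.6 (Freshness).** *There is $L_0$, depending on $\gamma$ but not on the grid or on $L$, with the following property in the auxiliary model. The event "checkpoint $k$ is reached and $p_k=p$", and the path up to $t_k$ on this event, are determined by the points outside $\mathcal A_p$.*

Consequently, given this event and those points, the points in $\mathcal A_p$ are still Poisson.

*Proof.* On this event, (8) shows that every point of $\mathcal A_p$ satisfies
$$\operatorname{sign}(\omega\cdot f)\,(z+\xi(t)\cdot\omega)\le-L_0+1+2D_\gamma/\gamma\qquad(0\le t\le t_k).$$
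Recall that $\alpha u^\pm\cdot x=(1+o(1))(z+\xi\cdot\omega)\pm\frac12v_j\cdot x$. This quantity changes by $O(1)$ when $w$ moves by $C_0/\alpha$. So for large $L_0$, it keeps its initial sign throughout the $C_0/\alpha$-neighborhood of the path. The same is true for the other pairs, because $x=\omega+o(1)$ and $|\omega\cdot e_l|\ge\gamma$.

Such a point has no correction in (9) on this neighborhood. By induction on the integer times, adding or removing points of $\mathcal A_p$ changes none of the sets of continuations before $t_k$. ∎

### B.5 Fluctuations that the path does not meet

**Proposition B.7.** *Let $A,\varepsilon>0$ and $\vartheta\in e^\perp\times\mathbb R$. W.h.p., for almost all $t\in[t_*,\tau]$ such that $\xi(t)\cdot f\le e^{\lambda A}$,*
$$\vartheta\cdot(X,Y)(t)\le\Lambda(\vartheta\cdot\phi)+A+4\varepsilon.$$

*Proof.* Let $\psi=\vartheta\cdot\phi+|\vartheta|\chi_\eta$. Split it as $\psi_1+\psi_2$, with $\psi_1=\psi1_{\Omega_\gamma}$. For small $\eta$ and $\gamma$, we have $|\vartheta|\eta\le\varepsilon$ and $\Lambda(\psi_1)\le\Lambda(\vartheta\cdot\phi)+\varepsilon$. By Lemma B.2, it remains to bound $\hat\mu_p(\psi)$ at the grid point $p$ closest to $\xi(t)$.

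**Step 1: bad directions.** Let $r=(Kd+1)/\varepsilon$, and decrease $\gamma$ until $\Lambda(r\psi_2)\le1$. By (6) and a union bound, w.h.p. $\hat\mu_p(\psi_2)\le\varepsilon$ at all grid points near $\mathcal B$.

**Step 2: good directions.** Use checkpoints with spacing $2$, and let $L_1$ be large. Suppose that $\xi(t)\cdot f\in[2k+L_1,2k+L_1+2]$ for some $k\ge0$. Then checkpoint $k$ was reached before $t$. By (7) and (8), $y=p-p_k$ belongs to a fixed finite set $\mathcal Y$ of grid vectors, all satisfying $\tilde\omega\cdot y>L_0+Z$ on $\Omega_\gamma$. For these $y$, the function $\psi_1^y$ is supported in $\mathcal A$.

Consider the event that a reached checkpoint $k\le e^{\lambda A}$ has
$$\hat\mu_{p_k}(\psi_1^y)>\Lambda(\psi_1)+A+\varepsilon\quad\text{for some }y\in\mathcal Y.$$
Bound (6) also holds for a Poisson process. So by Lemma B.6, this event has probability at most $Ce^{\lambda A}e^{-\lambda(A+\varepsilon+o(1))}\to0$ in the auxiliary model, uniformly in $S'$. Lemma B.5 transfers this to the true model.

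Finally, by (7), the positions with $\xi\cdot f\le L_1$ lie in a bounded set, where (6) applies directly. ∎

### B.6 Pinning

For a positive function $q$ with $\log q\in\mathcal T$, define the entropy and the mean force field
$$\mathrm{Ent}(q)=\int(q\log q-q+1)\,d\mu,\qquad V_q(y)=\int g^y\,\omega\,q\,d\mu .$$
The field $V_q$ is Lipschitz, because $g$ has variation $O(1+|\zeta|)$ in $z$ and $q\le Ce^{C|\zeta|}$. Also $V_q(y)\to\bar X$ as $|y|\to\infty$, because $g^y(q-1)$ vanishes unless $|y\cdot\omega|\le C$.

A zero of the force is not enough to stop the path. We need a stable zero that can be reached from far upstream. The next lemma shows that this costs arbitrarily little additional entropy.

**Lemma B.8 (A cheap trap).** *Let $A>I$. There is $\gamma$ such that, for every $L_0$, some $q$ has the following properties.*

- *The function $\log q\in\mathcal T$ is supported in $\mathcal A$, and $\mathrm{Ent}(q)<A$.*
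- *The solution of $y'=V_q(y)$ started at $0$ enters an open ball on whose boundary $V_q$ points strictly inward.*

*Proof.* **Step 1: the optimal tilt.** Let $\psi=g\,\theta\cdot\omega$, $q_0=e^\psi$ and $V_0=V_{q_0}$. The optimality of $\theta$ gives $V_0(0)=0$. Hence $\int\psi e^\psi d\mu=0$ and $\mathrm{Ent}(q_0)=I$. By shift invariance, $\int(e^{\psi^y}-e^\psi)\,d\mu=0$. Therefore
$$-\theta\cdot V_0(y)=\int e^\psi\big(e^{\psi^y-\psi}-1-(\psi^y-\psi)\big)\,d\mu.$$
The integrand is nonnegative. Restrict it to $\{|z|\ge\beta,\ |z+y\cdot\omega|<\beta\}$, whose length in $z$ is $\min(|y\cdot\omega|,2\beta)$. There $\psi=0$, while $\psi^y$ is Gaussian with bounded mean and variance $\nu^2(\theta\cdot\omega)^2$. We get
$$-\theta\cdot V_0(y)\ge C^{-1}\int(\theta\cdot\omega)^2\min(|y\cdot\omega|,2\beta)\,d\omega\ge C^{-1}\min(|y|,1).\tag{10}$$

**Step 2: a restoring layer.** Define the bounded function $\zeta_0(\omega)$ by $\operatorname{sign}(\hat v_j\cdot\omega)(\bar r+\nu\zeta_0)+\beta=-1$. For $B,\rho>0$, let
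$$q=q_0+B\,e^{\zeta_0\zeta-\zeta_0^2/2}\,1[-\beta-\rho<z<-\beta].$$
For fixed $B$, we have $\mathrm{Ent}(q)=I+O(\rho)$. Moreover $V_q=V_0+V_1$, where
$$V_1(y)=-\frac{B\kappa_d}\ell\int\omega\int_0^\rho(1+y\cdot\omega-r)\,1[0<y\cdot\omega-r<2\beta]\,dr\,d\omega .$$
We have $|V_1|\le CB\rho$. As $\rho\to0$, uniformly on bounded sets,
$$\frac{V_1(\rho y)}\rho\to-\frac{B\kappa_d}\ell\int\min\big((y\cdot\omega)_+,1\big)\,\omega\,d\omega=-B\,\varphi(|y|)\,y.\tag{11}$$
The last form follows from rotation invariance, and $\varphi$ is positive and continuous.

Fix $B$ with $B\varphi(1)>\mathrm{Lip}(V_0)$. We claim that, for small $\rho$,
$$\sup_{|y|=\rho}y\cdot V_q(y)<0,\qquad \sup_{\theta\cdot y\ge|\theta|\rho/2}\theta\cdot V_q(y)<0.\tag{12}$$
The first inequality follows from (11) and $V_0(0)=0$. For the second, take a large constant $Q$. When $|y|\ge Q\rho$, bound (10) dominates $|V_1|\le CB\rho$. When $|y|\le Q\rho$, use $\theta\cdot V_0\le0$ and (11). Fix such a $\rho$, small enough that $\mathrm{Ent}(q)<A$.

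**Step 3: placing the trap.** Replace $q$ by $1$ for $\omega\notin\Omega_\gamma$. This lowers the entropy. It changes $V_q$ by a uniformly small amount as $\gamma\to0$, so (12) persists for small $\gamma$.

Run the flow of $V_q$ backward from $\rho\theta/(2|\theta|)$. By (12), $\theta\cdot y$ increases at least linearly, so the trajectory goes to infinity. Since $V_q\to\bar X$ there, $y(-t)=-t\bar X+o(t)$. Hence $\tilde\omega\cdot y(-t)\to-\infty$ uniformly on $\Omega_\gamma$.

Take $y_0=y(-t)$ with $t$ large. The shifted density $q^{-y_0}$ equals $1$ outside $\mathcal A$. It has the same entropy as $q$, and its field is $V_q(y_0+\cdot)$. ∎

**Proposition B.9 (Pinning).** *For each $A>I$, w.h.p. $\xi(t)\cdot f\le e^{\lambda A}$ for all $t\le\tau$.*

*Proof.* Take $\gamma$ from Lemma B.8, then $L_0$ from Lemma B.6, and then $q$. Let $Q$ be such that the open ball of radius $Q-1$ contains the trajectory and the closed trapping ball of Lemma B.8. Let $\Psi$ consist of $\chi_\eta^y$ and the components of $\phi^y$, for the points $y$ of an $\eta$-grid with $|y|\le Q+1$. Call a reached checkpoint $k\ge1$

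- *clean* if $|\hat\mu_{p_k}(\psi1_{\mathcal A^c})-\mu(\psi1_{\mathcal A^c})|\le\eta$ for all $\psi\in\Psi$;
- *successful* if $|\hat\mu_{p_k}(\psi1_{\mathcal A})-\mu(q\psi1_{\mathcal A})|\le\eta$ for all $\psi\in\Psi$.

**Step 1: a clean and successful checkpoint traps the path.** Since $q=1$ outside $\mathcal A$, such a checkpoint has $|\hat\mu_{p_k}(\psi)-\mu(q\psi)|\le2\eta$ on $\Psi$. By Lemma B.2, as long as $|\xi-p_k|\le Q$,
$$|X-V_q(\xi-p_k)|\le C\eta+\sup_y\mu(q\chi_\eta^y).$$
The right-hand side tends to zero with $\eta$. In the time variable $a^2t/(2\alpha)$, the derivative of $\xi$ is $X$. So for small $\eta$, Grönwall's lemma shows that $\xi-p_k$ follows the trajectory into the trapping ball. It cannot leave this ball before $\tau$. Fix such an $\eta$.

**Step 2: many checkpoints are clean.** Apply Lemma B.3 to the functions $\psi1_{\mathcal A^c}$, and call its constants $k_0$ and $D$. Take the spacing $L$ so large that checkpoints are at mutual distances at least $D$. By (7), any $k_0$ consecutive checkpoints lie in a ball of bounded radius. So w.h.p. each such group contains a clean one. If $\xi\cdot f$ exceeds $e^{\lambda A}$, there are therefore at least $N_0=\lfloor C^{-1}e^{\lambda A}\rfloor$ clean checkpoints with $kL\le e^{\lambda A}/2$.

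**Step 3: one of them is successful.** Work in the auxiliary model. By (8), $\tilde\omega\cdot(p_k-p_{k'})\ge\gamma L-C$ for $k'<k$ and $\omega\in\Omega_\gamma$. For large $L$, the status of the earlier checkpoints thus depends only on points outside $\mathcal A_{p_k}$. So does the cleanness of checkpoint $k$. By Lemma B.6, the points of $\mathcal A_{p_k}$ are Poisson given all this information.

We use the usual change of measure [17], and multiply their intensity by $q^{p_k}$. Under the new law, success has probability tending to one. The log-likelihood ratio is
$$\lambda\big(\hat\mu_{p_k}(\log q)-\mu(q-1)+o(1)\big)=\lambda\big(\mathrm{Ent}(q)+o_P(1)\big).$$
So the conditional probability of success is at least $e^{-\lambda(\mathrm{Ent}(q)+o(1))}$. The probability that the first $N_0$ clean checkpoints exist and all fail is at most
$$\exp\big(-N_0\,e^{-\lambda(\mathrm{Ent}(q)+o(1))}\big)\to0,$$
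uniformly in $S'$. Lemma B.5 transfers this to the true model.

By Step 1, a clean and successful checkpoint with $kL\le e^{\lambda A}/2$ keeps $\xi\cdot f$ below $e^{\lambda A}/2+O(1)$. This proves the claim. ∎

### B.7 Proofs of Theorems 2.4 and 2.5 and of Corollary 2.6

Let $N=\frac12\big((a^+)^2+(a^-)^2\big)$. By (1),
$$N'=\alpha^{-3}Y+\tfrac12\alpha^{-2}\,v_j\cdot(G^++G^-).$$
By (5) and the Cauchy–Schwarz inequality, for $t_*\le t\le\min(\tau,\alpha^3)$,
$$N(t)-a^2=\alpha^{-3}\int_{t_*}^tY+O(\alpha^{-1/2}).\tag{13}$$
Twins differ by $O(1/\alpha)$, and $(a^\pm)^2-|b^\pm|^2$ is conserved. So, up to errors $O(\delta^2)$,
$$a^\pm-a=\frac{N-a^2}{2a},\qquad b^\pm-b=\frac{N-a^2}{2|b|^2}\,b+\frac{\xi}{\alpha a}.\tag{14}$$
Times $t\le t_*$ are negligible by (5).

**Pairs with $cI>1$.** Choose $A\in(1/c,I)$. Then $|\xi|\le C\delta\alpha\le e^{\lambda A}$, so Proposition B.7 applies on all of $[t_*,\tau]$. Taking plus and minus the coordinate vectors for $\vartheta$ gives $|X|+|Y|\le C$. Taking $\vartheta=(\theta,0)$ gives
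$$\theta\cdot X\le-I+A+4\varepsilon<0$$
for small $\varepsilon$. The path therefore spends a time at most $CD\alpha$ in any ball of radius $D$.

Now apply (P) with an arbitrary $\varepsilon$. During a time $L\alpha$, the path stays in a ball of radius $CL$. It spends at most $CkD\alpha$ of this time in exceptional balls. For large $L$, the average of $X$ over this time is within $2\varepsilon$ of $\bar X$. Hence, for $t\le\min(\tau,s\alpha^2)$,
$$\xi(t)=\frac{a^2t}{2\alpha}\bar X+o(s\alpha),\qquad N(t)-a^2=o(s).$$
By (3) and (14), the displacement of each twin is $t\alpha^{-2}U_j^\pm+o(s)$.

When $c=\infty$, this argument only needs some $\theta$ with $\Lambda(g\,\theta\cdot\omega)<0$. One exists even if $\nu=0$, because $\bar X\ne0$. This justifies the last comment of Section 2.3.

**Pairs with $cI<1$.** Take any $A\in(I,\min(K,1/c))$. Proposition B.9 and (7) give
$$\sup_{t\le\tau}|\xi(t)|\le Ce^{\lambda A}=o(s\alpha).$$
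This yields the bound on the angle. Proposition B.7 again applies on all of $[t_*,\tau]$.

Use it with $\vartheta=(\theta,\pm r)$, $A=I+r^2$ and $\varepsilon=r^2$, for a small $r>0$. Since $\Lambda(\vartheta\cdot\phi)=-I\pm rW+O(r^2)$, we get
$$\pm(Y-W)\le Cr-\frac{\theta\cdot X}r .$$
The integral of $X$ is $2\alpha/a^2$ times the increment of $\xi$, so it is $O(\alpha^2)$. As $r$ is arbitrary, (13) gives
$$N(t)-a^2=\frac{tW}{\alpha^3}+o(s)\qquad\text{for }t\le\min(\tau,s\alpha^3).$$
By (14), the displacement of each twin is $t\alpha^{-3}U_j'^\pm+o(s)$. In particular, it is $o(s)$ for $t\le s\alpha^2$.

**Conclusion.** Let $T=s\alpha^2$ if $c>c_*$, and $T=s\alpha^3$ if $c<c_*$. The estimates above show that, w.h.p., $\|w-w_0\|<\delta$ and $\max_j|\xi_j|<e^{K\lambda}$ on $[0,\min(\tau,T)]$. Hence $\tau>T$, and both expansions of $w(t)$ hold. Lemma B.1 gives the comparison of the predictors in Theorem 2.5.

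For the risk in Theorem 2.4, note that $\alpha h(w)$ and $\sum_j(v_j\cdot x)1[b_j^+\cdot x>0]$ are bounded and differ on a set of measure $O(1/\alpha)$. The risk of the second function is smooth in $(b^+,v)$, and it is stationary in $v$ at $(b,\hat v)$. By Lemma B.1, at time $s\alpha^2$,
$$R(\alpha h(w))=\Phi(b)+\nabla\Phi(b)\cdot(b^+-b)+O_P(s^2).$$
Inserting the expansion of $b^+$ gives the stated formula.

The formulas for $T_\delta$ follow from the two expansions, with $s$ a large constant times $\delta$. If $c<c_*$, Theorem 2.5 covers every horizon $o(\alpha^3)$. If $c>c_*$, fix a small $s$. For large $\alpha$, with probability at least $1/2$, the risk at time $s\alpha^2$ is below $\Phi(b)$ by a fixed amount. Every linearized predictor has risk at least $\Phi(b)$, so the error cannot tend to zero in probability. ∎
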